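\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Yc}{\tilde Y}
\newcommand{\piC}{\pi_{\rm C}}
\newcommand{\piIX}{\pi_{\rm IX}}

\title{The Staged Pandora's Box without Independence:\\ Sharp Guarantees for Reservation Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

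\begin{document}
\maketitle

\begin{abstract}
The index theorem for staged search assumes independent candidates. We prove a version for every
joint law of the candidates' paths, with readings and costs that need only be integrable. The
policy picks a candidate of largest index and stays with it while its index exceeds both its
starting value and the incumbent. Its regret against the fully adaptive optimum is at most the
expected largest amount by which revealing all other candidates would raise one index. The bound
has no horizon factor and no sum over candidates. It vanishes under independence and for a class
of dependent laws, where we obtain the optimal value exactly. For $N$ single-stage Gaussian
candidates with unit variances and multiple correlations at most $\rho$, the policy is the
Pandora's box Gittins index and loses at most $\rho\sqrt{2\log(2N)}$, with an asymptotically exact
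constant. A similar bound holds for Gaussian ladders. If the joint density has cross-ratios at
most $\lambda$, the policy is a $\lambda$-approximation for the minimization objective, and no rule
based on posterior marginals has a better factor. Staying with a candidate is essential:
reselecting after every observation can lose $\Theta(\sqrt H)$ over $H$ stages, although all
readings lie in $[0,1]$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the search problem of \citet{weitzman1979}, one number per box settles both the order of
inspection and the time to stop. \citet[Theorem~1]{vu2026staged} establish this for candidates that
are evaluated in stages, when only designated stages produce results that can be kept. They attach
to each candidate an index $G_i$ and a covered call value $Z_i$. If the candidates are independent
and their readings and costs are bounded, the largest-index policy is optimal and has value
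$\E\max\{q_0,\max_iZ_i\}$, where $q_0$ is the initial incumbent.

The motivating application is Bayesian optimization, where the usual prior is a Gaussian process
and is neither independent nor bounded. In practice one recomputes indices from the posterior, as
the Pandora's box Gittins index (PBGI) does \citep{xie2024pbgi}. For bounded dependent laws,
\citet[Proposition~7]{vu2026staged} bound the regret of this policy by $2H\bar\varepsilon$. Here $H$
counts all stages of all candidates, and $\bar\varepsilon$ bounds a sum over candidates at every
feasible history. They leave correlated Gaussian processes open.

We remove independence and boundedness from the index theorem. Besides the posterior index $G_i$,
consider the \emph{clairvoyant} index $\bar G_i$ and covered call $\bar Z_i$, computed as if all
candidates other than $i$ had been fully observed. Let $\piC$ be the \emph{committed index policy},
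which selects a candidate of largest posterior index and completes the single-candidate run that
defines this index before comparing again. For every joint law, Theorem~\ref{thm:index} gives
\[
V_{\piC}\ \le\ V^\star\ \le\ \E\max\bigl\{q_0,\max_i\bar Z_i\bigr\}\ \le\
V_{\piC}+\E\Bigl[\max_{\text{visited states}}\ \max_i\,(\bar G_i-G_i)^+\Bigr].
\]
Under independence the last term is zero and $\piC$ is the usual index policy, so the earlier
theorem is an equality case. The same collapse occurs whenever other candidates' observations leave
each index unchanged, however much they change the rest of the predictive law.

Commitment has no effect for independent or single-stage candidates, but in general it cannot be
dropped. A policy that reselects after each observation may keep paying for early stages that it
does not follow up. On one family with readings in $[0,1]$ its regret has order $\sqrt H$, while
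that of $\piC$ tends to zero (Theorem~\ref{thm:stepwise}).

\subsection{Contributions}
We prove (i) an index theorem and an exact loss identity for arbitrary joint laws, including exact
optimality beyond independence; (ii) explicit guarantees against the fully adaptive optimum for
Gaussian processes, bounded interactions and common components; (iii) lower bounds showing that no
rule using only posterior marginals improves our additive or multiplicative constant, or the order
of the Gaussian bound; and (iv) the exact worst-case order of the regret of stepwise reselection.

\subsection{Related work}
\label{sec:related}

The model, the covered-call recursion and the independent case of our two main theorems are those of
\citet{vu2026staged}. Charging costs against the excess over an index goes back to
\citet{weber1992} and \citet{kleinberg2016}. Other independent multi-stage models are solved by
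\citet{gupta2019}, \citet{bowers2024} and \citet{yang2025}; see \citet{scully2025} for a survey.
Lemma~\ref{lem:runs} is a conditional, integrable form of this single-arm theory.

Two further ideas are borrowed. \citet{brown2013} bound dependent exploration problems from above by
giving each cluster of targets perfect information about all other clusters, and compare the bound
with heuristics by simulation. Our clairvoyant covered calls apply their idea along one sample path,
where it can be compared analytically with a policy. \citet{xie2025stop} offset each PBGI evaluation
cost against its expected improvement, and conclude that under correlation the policy is no worse
than stopping after its first evaluation. Our lower bound on $V_{\piC}$ refines that accounting and
applies it to whole runs. What is new is the comparison with the optimum, its consequences and its
sharpness.

Exact index rules are known for particular forms of learning and for tree-structured search
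\citep{adam2001,zhang2026}. \citet{choi2026} characterizes uniformly optimal index rules for one-step
inspections whose gains decline, with applications to bundle payoffs. For general correlated boxes
and a minimization objective, constant factors are known against partially adaptive policies
\citep{chawla2020,gergatsouli2023,bansal2025}, while competing with fully adaptive policies is
equivalent to Uniform Decision Tree \citep{chawla2023}. Our benchmark is fully adaptive, and our
guarantees tend to exact optimality as dependence vanishes. Markov random fields of weighted degree
$\Delta$ are used as a model of mild dependence by \citet{cai2021} and \citet{gao2025}. The latter
note that algorithms for independent inputs often extend with a loss $e^{O(\Delta)}$; we determine
the exact factor for the index. We know of no earlier bound on the gap between PBGI and the
Bayes-optimal policy that holds for general correlated Gaussian priors and vanishes with the
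correlation.

\paragraph{Organization.}
The model is in Section~\ref{sec:setting}, and the index theorem and loss identity are proved in
Section~\ref{sec:main}. Section~\ref{sec:explicit} evaluates the bound for specific laws and
Section~\ref{sec:limits} gives lower bounds; their longer proofs are in
Appendices~\ref{app:explicit} and~\ref{app:limits}. Section~\ref{sec:conclusion} lists what remains
open.

\section{The Staged Pandora's Box under a Joint Law}
\label{sec:setting}

\paragraph{Arms, readings and costs.}
There are $N$ candidates, called \emph{arms}. Arm $i$ has $T_i$ stages, which must be taken in order,
and $H=\sum_iT_i$. Stage $t$ reveals an observation $X_{i,t}$ in a standard Borel space. Write $X_i$
for the path of arm $i$ and $X_{-i}$ for all other paths. The stage has a cost $C_{i,t}$ and a
\emph{collectable reading} $\Yc_{i,t}$, both measurable functions of $X_{i,1},\ldots,X_{i,t}$. The
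reading is real if $t$ belongs to a fixed set $\cK_i$ and is $-\infty$ otherwise.

\begin{assumption}[Standing assumption]\label{assm:standing}
The paths have a known joint law $\mathsf P$. Every cost is strictly positive and integrable, and
$\Yc_{i,t}$ is integrable for $t\in\cK_i$.
\end{assumption}

Dependence within and across paths is unrestricted. A cost may be unknown until it is paid, and
other arms may be informative about it. Both the per-arm laws and the coherent shared laws of
\citet{vu2026staged} are included.

\paragraph{Positions, policies and values.}
A \emph{position} $n=(n_1,\ldots,n_N)$ counts the completed stages. Let $\cF_n$ be generated by the
observations $X_{i,t}$ with $t\le n_i$, and let $\E_n$ be expectation under a regular conditional law
given $\cF_n$. The incumbent is
\[
q(n)=\max\bigl\{q_0,\ \max_i\max_{t\le n_i}\Yc_{i,t}\bigr\},\qquad q_0\in\mathbb R.
\]
At each step a policy either stops or advances an unfinished arm $i$, moving from $n$ to $n+e_i$. It
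may use its observations and an independent seed. It visits positions $n^0=0,\ldots,n^\tau$, pays a
total cost $K$, and has value $V_\pi=\E[q(n^\tau)-K]$. Put $V^\star=\sup_\pi V_\pi$; the \emph{regret}
of $\pi$ is $V^\star-V_\pi$.

We repeatedly use one fact. For a deterministic policy, the event that it reaches $n$ by a given
route and takes a given action there belongs to $\cF_n$. Randomized policies are handled by fixing
the seed. Results are stated at position $0$ and apply after any history by conditioning. We set
$\max\varnothing=-\infty$ and $(-\infty)^+=0$.

\paragraph{Runs of one arm.}
Arm $i$ is \emph{live} at $n$ if $\cK_i$ contains a stage above $n_i$. A \emph{run} of $i$ from $n$ is
a stopping time $\sigma\in\{n_i,\ldots,T_i\}$ for the filtration $(\cF_{(t,n_{-i})})_{t\ge n_i}$. It
is \emph{nonempty} if $\sigma>n_i$. Its best reading and its cost are
\[
M_\sigma=\max_{n_i<t\le\sigma}\Yc_{i,t},\qquad \kappa_\sigma=\sum_{n_i<t\le\sigma}C_{i,t}.
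\]

\section{Main Results}
\label{sec:main}

\subsection{Clairvoyant covered calls and the committed policy}

\begin{definition}[Posterior and clairvoyant covered calls]\label{def:calls}
If $i$ is not live at $n$, put $G_i(n)=Z_i(n)=-\infty$. Otherwise define, backwards in $n_i$,
\[
W_i(n)=\max\{\Yc_{i,n_i+1},\,Z_i(n+e_i)\},\qquad Z_i(n)=\min\{G_i(n),W_i(n)\},
\]
where the \emph{index} $G_i(n)$ is the $\cF_n$-measurable solution of
\begin{equation}
\E_n\bigl[(W_i(n)-G_i(n))^+\bigr]=\E_n[C_{i,n_i+1}].
\label{eq:reservation}
\end{equation}
The \emph{clairvoyant} quantities $\bar G_i(t),\bar W_i(t),\bar Z_i(t)$ are those at the position
$(t,T_{-i})$, where arm $i$ has completed $t$ stages and every other arm is finished.
\end{definition}

The definition is well posed. Suppose that $W=W_i(n)$ is integrable. The map
$g\mapsto\E_n(W-g)^+$ is continuous, falls from $\infty$ to $0$, and is strictly decreasing while
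positive. So \eqref{eq:reservation} has a unique root, which is measurable because it is determined
by comparisons at rational $g$. Jensen's inequality gives
\begin{equation}
G_i(n)\ge\E_n[W-C_{i,n_i+1}].
\label{eq:jensen}
\end{equation}
Hence $Z_i(n)$ is integrable, and so is $W$ at the preceding stage. We will also use the elementary
identity
\begin{equation}
\max\{O,W\}-\max\{O,\min\{G,W\}\}=(W-\max\{O,G\})^+.
\label{eq:pathwise}
\end{equation}

\begin{lemma}[Runs]\label{lem:runs}
Let $i$ be live at $n$, put $a=n_i$, and write $G_t=G_i(t,n_{-i})$. For almost every value of the
observations at $n$, the following hold for all $r\in\mathbb R$.
\begin{enumerate}
\item[(i)] Every run has $\E_n[(M_\sigma-r)^+-\kappa_\sigma]\le\E_n(Z_i(n)-r)^+$, with equality for
$\sigma=\min\{t\ge a:G_t\le\max\{r,M_t\}\}$.
\item[(ii)] The \emph{committed run} $\sigma=\min\{t>a:G_t\le\max\{G_a,M_t\}\}$ has
$\E_n(M_\sigma-G_a)^+=\E_n\kappa_\sigma$.
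\item[(iii)] If some nonempty run has $\E_n[(M_\sigma-r)^+-\kappa_\sigma]\ge0$, then $G_a\ge r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Abbreviate $W_t$ and $Z_t$ in the same way, and let $J_t=\max\{r,M_t,Z_t\}$. If the arm is live at
$t$, then \eqref{eq:pathwise} gives
\[
J_{t+1}-J_t=(W_t-\max\{r,M_t,G_t\})^+\le(W_t-G_t)^+.
\]
Otherwise the increment is zero. Since $\{\sigma>t\}\in\cF_{(t,n_{-i})}$, summing and using
\eqref{eq:reservation} yields
\begin{equation}
\E_n[\max\{r,M_\sigma\}-\kappa_\sigma]\le\E_n[J_\sigma-\kappa_\sigma]\le\E_nJ_a.
\label{eq:run-chain}
\end{equation}
The first inequality is an equality if the run ends with $G_\sigma\le\max\{r,M_\sigma\}$. The second
is an equality if the run advances only when $G_t\ge\max\{r,M_t\}$. Both conditions hold for the run
in (i). They also hold for the run in (ii) with $r=G_a$, and then $J_a=r$. Finally, if $r>G_a$, then
$J_a=r$ and $\E_n[J_{a+1}-J_a]=\E_n(W_a-r)^+<\E_nC_{i,a+1}$. The second inequality is then strict for
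every nonempty run, which proves (iii).
\end{proof}

Algorithm~\ref{alg:committed} defines the committed index policy $\piC$. We call each pass through
its outer loop that advances an arm a \emph{round}. The incumbent at the start of a round is below
$g$, so the round is exactly the committed run of Lemma~\ref{lem:runs}(ii). The policy uses posterior
indices only; clairvoyant quantities appear only in its analysis.

\begin{algorithm}[htbp]
\caption{Committed index search}
\label{alg:committed}
\small
\begin{algorithmic}[1]
\State $n\gets0$
\While{$\max_jG_j(n)>q(n)$}
  \State $i\gets\min\argmax_jG_j(n)$;\quad $g\gets G_i(n)$
  \Repeat
    \State Advance arm $i$ and set $n\gets n+e_i$
  \Until{$G_i(n)\le\max\{g,q(n)\}$}
\EndWhile
\State \Return $q(n)$
\end{algorithmic}
\end{algorithm}

The \emph{stepwise} policy $\piIX$ of \citet{vu2026staged} is obtained by ending every round after
one advance. For single-stage arms the two policies coincide, and both are PBGI with its index
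stopping rule.

Define the \emph{reservation level}, the \emph{displacement} and the \emph{clairvoyant value} by
\begin{gather*}
R(n)=\max\bigl\{q(n),\max_iG_i(n)\bigr\},\qquad
d(n)=\max_{i\text{ live at }n}\bigl(\bar G_i(n_i)-G_i(n)\bigr)^+,\\
\bar V=\E\max\bigl\{q_0,\max_i\bar Z_i(0)\bigr\},
\end{gather*}
with $d(n)=0$ if no arm is live. Call an instance \emph{index-stable} if every $\bar G_i(t)$ is almost
surely a function of $X_{i,1},\ldots,X_{i,t}$ alone. Instances with independent arms are
index-stable.

\begin{theorem}[Index theorem under an arbitrary joint law]\label{thm:index}
Under Assumption~\ref{assm:standing}, let $n^0,\ldots,n^\tau$ be the positions visited by $\piC$.
\begin{enumerate}
\item[(i)] The values satisfy
\[
q_0\le\E\min_{b\le\tau}R(n^b)\le V_{\piC}\le V^\star\le\bar V.
\]
\item[(ii)] The regret satisfies
\begin{equation}
V^\star-V_{\piC}\le\bar V-V_{\piC}
\le\E\max_{b\le\tau}\max_i\bigl(\bar Z_i(n_i^b)-R(n^b)\bigr)^+
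\le\E\max_{b\le\tau}d(n^b).
\label{eq:regret}
\end{equation}
\item[(iii)] If the instance is index-stable, then $V^\star=\E\max\{q_0,\max_iZ_i(0)\}$, the
expectation being under the joint law. Every policy that stops when $\max_iG_i(n)\le q(n)$ and
otherwise advances an arm of largest index is optimal, and $\piC=\piIX$. Stopping at once is optimal
exactly when $\max_iG_i(0)\le q_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{1. Upper bound.}
Put
\[
\bar J(n)=\max\bigl\{q(n),\max_j\bar Z_j(n_j)\bigr\},\qquad
O_i(n)=\max\bigl\{q(n),\max_{j\ne i}\bar Z_j(n_j)\bigr\}.
\]
An advance of $i$ does not alter $\bar Z_j(n_j)$ for $j\ne i$, because these variables already
condition on all of $X_i$. Let $i$ be live at $n$, and evaluate $\bar W_i,\bar G_i$ at $n_i$. By
\eqref{eq:pathwise},
\begin{equation}
\bar J(n+e_i)-\bar J(n)=\bigl(\bar W_i-\max\{O_i(n),\bar G_i\}\bigr)^+\le(\bar W_i-\bar G_i)^+.
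\label{eq:increment}
\end{equation}
If $i$ is not live the increment is zero. In particular, $\bar J$ is nondecreasing in $n$ on every
sample path.

Fix a deterministic policy $\pi$, and let $A_{n,i}$ be the event that it advances $i$ at $n$. This
event lies in $\cF_n\subseteq\cF_{(n_i,T_{-i})}$. For live $i$, equation~\eqref{eq:reservation} at
$(n_i,T_{-i})$ therefore gives
\begin{equation}
\E\bigl[\mathbf 1_{A_{n,i}}(\bar W_i-\bar G_i)^+\bigr]=\E\bigl[\mathbf 1_{A_{n,i}}C_{i,n_i+1}\bigr].
\label{eq:charge}
\end{equation}
Summing over $(n,i)$ shows that the expected increase of $\bar J$ along $\pi$ is at most $\E K$.
Since $q\le\bar J$, we obtain $V_\pi\le\E\bar J(0)=\bar V$.

\emph{2. Lower bound.}
Number the rounds of $\piC$ by $k=1,\ldots,m$, where $m\le H$ is random. Let round $k$ start with
incumbent $q^k$ and level $g^k>q^k$, let $M^k$ be its best reading, and let $q^{m+1}$ be the final
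incumbent. The event that round $k$ starts at $n$ with arm $i$ lies in $\cF_n$. Applying
Lemma~\ref{lem:runs}(ii) on each such event gives $\E K=\E\sum_{k\le m}(M^k-g^k)^+$. Hence
\[
V_{\piC}=\E B_{m+1},\qquad\text{where}\qquad B_k=q^k-\sum_{l<k}(M^l-g^l)^+.
\]
The sequence $B_k$ is nondecreasing, because $B_{k+1}-B_k=(M^k-q^k)^+-(M^k-g^k)^+$ and $q^k<g^k$.

If no round has $M^k>g^k$, then $B_{m+1}=q(n^\tau)=R(n^\tau)$ by the stopping rule. Otherwise let $k$
be the first such round. Then
\[
B_{m+1}\ge B_{k+1}=M^k-(M^k-g^k)=g^k,
\]
and $g^k$ is the value of $R$ at the start of round $k$. In both cases
$B_{m+1}\ge\min_bR(n^b)\ge q_0$. This proves (i).

\emph{3. Comparison.}
Monotonicity of $\bar J$ and the inequality $q\le R$ give, at every position,
\[
\bar J(0)-R(n)\le\bar J(n)-R(n)\le\max_i\bigl(\bar Z_i(n_i)-R(n)\bigr)^+\le d(n).
\]
The last step uses $\bar Z_i\le\bar G_i$ and $R\ge G_i$. Maximize over the visited positions, take
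expectations and apply (i) to obtain (ii).

\emph{4. Index-stable instances.}
We show $G_i(n)=\bar G_i(n_i)$ and $Z_i(n)=\bar Z_i(n_i)$ by backward induction on $n_i$. This is
trivial when $i$ is not live. Otherwise the induction hypothesis gives $W_i(n)=\bar W_i(n_i)$. Apply
$\E_n$ to the equation defining $\bar G_i(n_i)$. Since $\bar G_i(n_i)$ is $\cF_n$-measurable, it
solves \eqref{eq:reservation} at $n$, and uniqueness completes the induction.

A largest-index policy advances only when $O_i\le G_i$, so \eqref{eq:increment} is an equality along
its trajectory. It stops with $\bar J=q$. By Step~1 its value is $\bar V$. Within a round of $\piC$
the other indices stay at most $g$, so an arm that is continued is the unique maximizer and its index
exceeds the incumbent. Thus $\piC=\piIX$. Finally, $V^\star-q_0=\E(\max_iZ_i(0)-q_0)^+$. This is
positive exactly when some $G_i(0)>q_0$, because $Z_i\le G_i$ and positive costs force
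$\Prob(Z_i(0)=G_i(0))>0$.
\end{proof}

\paragraph{The equality case.}
For independent arms with bounded readings and own-history costs, part (iii) is Theorem~1 of
\citet{vu2026staged}. Index stability asks much less. It fixes one number per arm state, whereas
independence fixes the whole conditional law.

\begin{example}[Exact optimality under strong dependence]\label{ex:stable}
Let $\Theta\ge1$ have any law. Given $\Theta$, let single-stage arms be independent, with arm $i$
costing $c_i$ and paying $g_i+c_i\Theta$ with probability $1/\Theta$ and zero otherwise, where
$g_i>0$. One success reveals $\Theta$, and failures also change the other arms' predictions. Yet the
expected excess over $g_i$ given $\Theta$ is always $c_i$, so $\bar G_i(0)=g_i$ and the index policy
is optimal. With $q_0=0$ and all $g_i=1$, its value is $1-\E(1-1/\Theta)^N$.
\end{example}

\subsection{An exact loss identity}

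The shortfall of any policy from $\bar V$ splits into nonnegative terms, one for each action. For an
unfinished arm $i$ at $n$, put
\[
\ell_i(n)=\begin{cases}
\min\bigl\{(\bar W_i(n_i)-\bar G_i(n_i))^+,\ (O_i(n)-\bar G_i(n_i))^+\bigr\}&\text{if $i$ is live at $n$},\\
C_{i,n_i+1}&\text{otherwise.}
\end{cases}
\]

\begin{theorem}[Loss identity]\label{thm:loss}
Under Assumption~\ref{assm:standing}, a policy $\pi$ that advances $i_b$ at $n^b$ satisfies
\[
\bar V-V_\pi=\E\Bigl[\sum_{b<\tau}\ell_{i_b}(n^b)+\bigl(\max_j\bar Z_j(n_j^\tau)-q(n^\tau)\bigr)^+\Bigr].
\]
\end{theorem}
\begin{proof}
On every path,
\[
\bar J(0)-q(n^\tau)+K=\bigl[\bar J(n^\tau)-q(n^\tau)\bigr]
+\Bigl[K-\sum_{b<\tau}\bigl(\bar J(n^{b+1})-\bar J(n^b)\bigr)\Bigr].
\]
The first bracket is the stopping term. In the second, \eqref{eq:charge} lets us replace the cost of
each live advance by $(\bar W_i-\bar G_i)^+$ without changing the expectation. Now use
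\eqref{eq:increment} and $(W-G)^+-(W-\max\{O,G\})^+=\min\{(W-G)^+,(O-G)^+\}$.
\end{proof}

For index-stable instances $\bar V=V^\star$, so the identity gives the regret itself. Under
independence it reduces to Theorem~2 of \citet{vu2026staged}. In general $\bar V$ may exceed
$V^\star$, and subtracting two instances of the identity gives the exact difference between two
policies.

\section{Explicit Guarantees: Gaussian Laws, Interactions and Components}
\label{sec:explicit}

\paragraph{Correlated Gaussian readings.}
For a Gaussian process on a finite pool, the error in \eqref{eq:regret} is controlled by the prior
covariance alone. Write $I(\cdot\,;\cdot)$ for mutual information, with natural logarithms.

\begin{theorem}[Gaussian laws]\label{thm:gauss}
Let the $X_{i,t}$ be real and jointly Gaussian with nonsingular covariance $\Sigma$, and let
$\Yc_{i,t}=X_{i,t}$ for $t\in\cK_i$. The means, the initial incumbent and the deterministic positive
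costs are arbitrary.
\begin{enumerate}
\item[(i)] Suppose every arm consists of one collectable stage, and put
\[
s^2=\max_i\Var\bigl(\E[X_i\mid X_{-i}]\bigr)=\max_i\bigl(\Sigma_{ii}-1/(\Sigma^{-1})_{ii}\bigr).
\]
Then PBGI has $V^\star-V_{\piC}\le s\sqrt{2\log(2N)}$.
\item[(ii)] For arbitrary ladders with at least one collectable stage in total, put
\[
v^2=2\max_i\max_{t\in\cK_i}\Var(X_{i,t})\,I(X_i;X_{-i}).
\]
Then $V^\star-V_{\piC}\le v\bigl(2\sqrt{\log H}+\tfrac12\bigr)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. With unit variances, $s$ is the largest multiple
correlation between one arm and the rest. Neither bound deteriorates as costs tend to zero, and part
(ii) allows arbitrarily strong correlation within an arm.

\paragraph{Bounded interactions.}
Suppose that $\mathsf P$ has a positive density $p$ with respect to a product $\bigotimes_i\mu_i$ of
laws on the arms' paths. It has \emph{cross-ratios at most $\lambda$}, where $\lambda\ge1$, if
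\begin{equation}
p(x_i,x_{-i})\,p(x_i',x_{-i}')\le\lambda\,p(x_i',x_{-i})\,p(x_i,x_{-i}')
\qquad\text{for all }i,x,x'.
\label{eq:cross}
\end{equation}
For example, take a Markov random field $p\propto\exp\sum_e\psi_e$ whose vertices are the arms and
whose weighted degree is $\Delta=\max_i\sup_x|\sum_{e\ni i}\psi_e(x)|$. Potentials not involving $i$
cancel in \eqref{eq:cross}, so the condition holds with $\lambda=e^{4\Delta}$.

\begin{theorem}[Multiplicative guarantee]\label{thm:ratio}
Under Assumption~\ref{assm:standing} and \eqref{eq:cross}, if $q_0$ and all collectable readings are
at most $y_{\max}$, then
\[
y_{\max}-V_{\piC}\le\lambda\,(y_{\max}-V^\star).
\]
\end{theorem}
\begin{proof}
Translate so that $y_{\max}=0$. Fix a position $n$, a live arm $i$, the observations at $n$ and a value
$w$ of $X_{-i}$. Let $\E_n^w$ denote expectation given all of these. With respect to $\mu_i$
conditioned on its observed prefix, the law of $X_i$ under $\E_n^w$ has density proportional to
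$f=p(\cdot,w)$. Under $\E_n$ it has density proportional to a mixture $h$ of the functions
$p(\cdot,w')$. Integrating \eqref{eq:cross} over $w'$ gives $f(x)h(x')\le\lambda f(x')h(x)$. Multiply
by $\phi(x)\psi(x')$, for nonnegative functions $\phi,\psi$ of the path, and integrate:
\[
\E_n^w\phi\cdot\E_n\psi\le\lambda\,\E_n^w\psi\cdot\E_n\phi.
\]
With $w$ fixed, $g=\bar G_i(n_i)$ is a number, and the committed run $\sigma$ from $(n_i,T_{-i})$ is a
stopping rule for the observations of arm $i$. It is thus also a nonempty run from $n$. Take
$\phi=(M_\sigma-g)^+$ and $\psi=\kappa_\sigma$. Lemma~\ref{lem:runs}(ii) gives
$\E_n^w\phi=\E_n^w\psi\in(0,\infty)$. Since $\lambda M_\sigma\le M_\sigma$, it follows that
\[
\E_n\kappa_\sigma\le\lambda\,\E_n(M_\sigma-g)^+\le\E_n(M_\sigma-\lambda g)^+.
\]
By Lemma~\ref{lem:runs}(iii), $G_i(n)\ge\lambda\bar G_i(n_i)$. Also $q(n)\ge\lambda q(n)$, so
$R(n)\ge\lambda\bar J(n)\ge\lambda\bar J(0)$ at every position. Theorem~\ref{thm:index}(i) now gives
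$V_{\piC}\ge\lambda\bar V\ge\lambda V^\star$.
\end{proof}

The quantity $y_{\max}-V_\pi$ is the usual minimization objective: inspection cost plus the shortfall
of the result kept. The factor $\lambda$ does not depend on the number of arms or their depth.

\paragraph{A common component.}
The common-component bound of \citet[Corollary~2]{vu2026staged} needs total-variation control at
every feasible history. For single-stage arms whose readings move little with the component,
concentration of the prior is enough.

\begin{corollary}[Concentrated component]\label{cor:component}
Let single-stage collectable arms have deterministic positive costs and integrable readings
$X_i=f_i(\Theta,\xi_i)$, where $\Theta,\xi_1,\ldots,\xi_N$ are independent. Suppose that
$|f_i(\Theta,x)-f_i^0(x)|\le D$ for all $i$ and $x$, where the $f_i^0$ are fixed measurable functions
and $D$ is a square-integrable function of $\Theta$. Then, for every $N$,
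\[
V^\star-V_{\piC}\le3\sqrt{\E D^2}.
\]
\end{corollary}
\begin{proof}
Add an arm with one noncollectable stage that reveals $\Theta$. This cannot lower $V^\star$, and
$\piC$ never uses it. Let $\gamma_i$ solve $\E(f_i^0(\xi_i)-\gamma_i)^+=c_i$. Since $\xi_i$ is
independent of all other arms, $\bar G_i(0)\le\gamma_i+D$. If $n_i=0$, Jensen's inequality in $D$ gives
\[
\E_n(X_i-\gamma_i+\E_nD)^+\ge\E_n\bigl(f_i^0(\xi_i)-\gamma_i+\E_nD-D\bigr)^+\ge c_i.
\]
Thus $G_i(n)\ge\gamma_i-\E_nD$ and $d(n)\le D+\E_nD$. Along the policy, $\E_nD$ is a martingale. Apply
\eqref{eq:regret} and Doob's $L^2$ maximal inequality.
\end{proof}

\paragraph{The earlier sharing bound.}
Commitment also preserves the guarantee that \citet[Proposition~7]{vu2026staged} prove for $\piIX$,
so $\piC$ enjoys the smaller of that bound and ours. Put $v_{j,n}(r)=\E_n\max\{r,Z_j(n)\}$.

\begin{proposition}\label{prop:old}
Under Assumption~\ref{assm:standing}, let $q_0$ and all collectable readings be at most $y_{\max}$.
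Suppose that, for every $n$ and every unfinished $i$, almost surely
\[
\E_n\sum_{j\ne i}\ \sup_{r\in[q(n+e_i),\,y_{\max}]}|v_{j,n+e_i}(r)-v_{j,n}(r)|\le\bar\varepsilon.
\]
Then $V^\star-V_{\piC}\le2H\bar\varepsilon$.
\end{proposition}

Appendix~\ref{app:old} adapts their argument to rounds.

\section{Limits of Marginal Rules and Stepwise Reselection}
\label{sec:limits}

\paragraph{Rules that use posterior marginals.}
A \emph{marginal rule} knows the ladders, the costs, the initial incumbent and its own history. At
every position it visits, it is also told the conditional law of each arm's remaining path, taken
separately. It is not told the joint law. It may randomize and remember everything it has been told.
Both $\piC$ and $\piIX$ are marginal rules. \citet[Proposition~5]{vu2026staged} show that separate arm
laws cannot determine an optimal policy. The next result quantifies the unavoidable loss.

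\begin{theorem}[Sharpness]\label{thm:sharp}
Fix a marginal rule $\pi$ and $\eta>0$. There are instances of the following kinds, all with
single-stage collectable arms and deterministic costs.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$, an instance with $d(n)\le\varepsilon$ at every position and
$V^\star-V_\pi\ge\varepsilon-\eta$.
\item[(ii)] For each $\lambda>1$, an instance satisfying the hypotheses of Theorem~\ref{thm:ratio} with
$y_{\max}-V_\pi\ge(\lambda-\eta)(y_{\max}-V^\star)$ and $V^\star<y_{\max}$.
\item[(iii)] For each $\rho\in(0,1)$, a sequence of Gaussian instances with unit variances, $s=\rho$ and
$N\to\infty$, on which $V^\star-V_\pi\ge(1-o(1))\rho\sqrt{\log N}$. For PBGI there is such a sequence
with regret at least $(1-o(1))\rho\sqrt{2\log N}$.
\end{enumerate}
\end{theorem}

Thus $\piC$ is minimax optimal among marginal rules, both for a given bound on displacement and for a
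given bound on cross-ratios. The constant in Theorem~\ref{thm:gauss}(i) is asymptotically exact for
PBGI. The instances in (iii) have $v^2=-\log(1-\rho^2)$, which is at most $2\rho^2$ when
$\rho^2\le1/2$, so the order in Theorem~\ref{thm:gauss}(ii) is also optimal. The proof, in
Appendix~\ref{app:sharp}, hides cheap informative arms among decoys with the same marginal law.

\paragraph{Why commitment is needed.}
An index prices an early stage on the understanding that a favorable observation will be followed
up. Under dependence that same observation can make an untouched arm look better still, and this can
happen repeatedly.

\begin{theorem}[Cost of stepwise reselection]\label{thm:stepwise}
Under Assumption~\ref{assm:standing}, let $q_0$ and all collectable readings lie in $[0,1]$.
\begin{enumerate}
\item[(i)] Every such instance has $V_{\piIX}\ge q_0-\sqrt H$.
\item[(ii)] For each $N\ge2$ there is an instance with $N$ two-stage arms, deterministic costs,
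$q_0=0$ and $d(n)\le1$ at every position, on which
\[
V_{\piIX}\le1-\frac{\sqrt N}{64}\qquad\text{and}\qquad V^\star-V_{\piC}\le\frac1{\sqrt N}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stepwise}. Since $0\le V^\star\le1$, the worst-case regret of
$\piIX$ is $\Theta(\sqrt H)$. In particular, no constant multiple of the bound~\eqref{eq:regret} holds
for $\piIX$, and that policy can be far worse than never searching.

\section{Conclusion}
\label{sec:conclusion}

The index theorem needs only that other arms' observations do not move an arm's index. When they do,
the committed policy loses at most the expected largest displacement, charged once for the whole
search. This gives guarantees against the fully adaptive optimum for Gaussian and other dependent
priors, with constants or orders that marginal rules cannot improve.

The bounds become weak when each arm is nearly determined by the others, as for a noiseless smooth
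Gaussian process on a dense grid. Theorem~\ref{thm:sharp} shows that this is unavoidable for marginal
rules in the worst case, but its instances use very unequal costs. Better bounds may hold for equal
costs or particular kernels. A factor $\sqrt2$ separates PBGI from our Gaussian lower bound for all
marginal rules. We have assumed finite ladders, a correctly specified joint law and exact indices;
misspecification and numerical error are not treated.

\appendix

\section{Proofs for Section~\ref{sec:explicit}}
\label{app:explicit}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

\begin{proof}[Proof of part (i)]
Put $\bar\mu_i=\E[X_i\mid X_{-i}]$. The index of a Gaussian box is its mean plus a function of its
variance and cost. That function is nondecreasing in the variance, by Jensen's inequality. If
$n_i=0$, then $\cF_n\subseteq\sigma(X_{-i})$, so $\E_nX_i=\E_n\bar\mu_i$, and conditioning on all of
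$X_{-i}$ can only reduce the variance. Hence
\begin{equation}
\bar G_i(0)-G_i(n)\le\bar\mu_i-\E_n\bar\mu_i.
\label{eq:mean-shift}
\end{equation}

Fix $i$. For $0\le b\le N$, let $m_b$ and $w_b$ be the conditional mean and variance of $\bar\mu_i$ at
position $n^{\min\{b,\tau\}}$. Append $m_{N+1}=\bar\mu_i$ and $w_{N+1}=0$. Gaussian conditional
variances depend only on the position, and the next position is known at step $b$. Given the history
at step $b$, the increment $m_{b+1}-m_b$ is therefore centered Gaussian with known variance
$w_b-w_{b+1}$.

Let $S_b=m_b-\min_{a\le b}m_a$, so that $S_0=0$ and $S_{b+1}=(S_b+m_{b+1}-m_b)^+$. For $\theta>0$, the
inequality $\cosh(\theta x^+)\le\cosh(\theta x)$ gives
\[
\E[\cosh(\theta S_{b+1})\mid\text{history at step }b]\le\cosh(\theta S_b)\,e^{\theta^2(w_b-w_{b+1})/2}.
\]
So $\cosh(\theta S_b)e^{\theta^2w_b/2}$ is a supermartingale. Write $S^{(i)}=S_{N+1}$. As
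$w_0\le s^2$, we obtain $\E e^{\theta S^{(i)}}\le2e^{\theta^2s^2/2}$. By \eqref{eq:mean-shift},
$\max_bd(n^b)\le\max_iS^{(i)}$. Jensen's inequality and \eqref{eq:regret} give
\[
V^\star-V_{\piC}\le\frac1\theta\log\sum_i\E e^{\theta S^{(i)}}\le\frac{\log(2N)}{\theta}+\frac{\theta s^2}{2}.
\]
The infimum over $\theta$ is $s\sqrt{2\log(2N)}$.
\end{proof}

For ladders we couple an arm's clairvoyant and posterior paths in a way that preserves stopping
times. The coupling is the triangular one used in the proof of the transportation inequality of
\citet{talagrand1996}.

\begin{proof}[Proof of part (ii)]
If $v=0$, every arm with a collectable stage is independent of the rest, and the instance is
index-stable. Assume $v>0$, and let $\beta(x)=\E(v\xi_0-x)^+$ for a standard normal $\xi_0$. For
$x\ge0$ we have $\beta(x)\le ve^{-x^2/(2v^2)}/\sqrt{2\pi}$. We claim that, for every $n$ and $i$,
\begin{equation}
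\E_n\bigl(\bar Z_i(n_i)-R(n)-x\bigr)^+\le(T_i-n_i)\,\beta(x).
\label{eq:gauss-claim}
\end{equation}
This is trivial unless $i$ is live at $n$.

\emph{1. The coupling.}
Let $Y$ be the vector of the remaining observations of arm $i$. Write $Y=m+L\zeta$, where $m=\E_nY$,
$L$ is the lower triangular Cholesky factor of the conditional covariance, and $\zeta$ is standard
Gaussian given $\cF_n$. In the same way write
\[
\zeta=\E[\zeta\mid\cF_n,X_{-i}]+A\xi,
\]
where $A$ is deterministic and lower triangular with positive diagonal, and $\xi$ is standard
Gaussian and independent of $(\cF_n,X_{-i})$. Put $Y'=m+L\xi$. Given $(\cF_n,X_{-i})$, the vector
$Y'$ has the law that $Y$ has given $\cF_n$ alone. Under the same conditioning, each initial segment
of $Y$ determines the corresponding segment of $Y'$ and conversely, because $L$ and $A$ are
triangular and invertible.

\emph{2. Its size.}
Given $\cF_n$, the vector $\zeta-\xi$ is centered Gaussian with covariance $2\,\mathrm{Id}-A-A^\top$.
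The largest eigenvalue of this positive semidefinite matrix is at most its trace, which is
\[
2\sum_t(1-A_{tt})\le-2\log\det A=2I(Y;X_{-i}\mid\cF_n)\le2I(X_i;X_{-i}).
\]
The last inequality is the chain rule, since $\cF_n$ is generated by a part of $X_i$ and a part of
$X_{-i}$. The row of $L$ for stage $t$ has squared norm $\Var(X_{i,t}\mid\cF_n)\le\Var(X_{i,t})$. For
collectable $t$, the difference $Y_t-Y_t'$ is therefore centered Gaussian given $\cF_n$, with
variance at most $v^2$.

\emph{3. Transfer of the optimal run.}
Apply Lemma~\ref{lem:runs}(i) at $(n_i,T_{-i})$ with $r=R(n)+x$, and then apply $\E_n$. The run
$\sigma$ specified there satisfies
\[
\E_n\bigl(\bar Z_i(n_i)-R(n)-x\bigr)^+=\E_n\bigl[(M_\sigma-R(n)-x)^+-\kappa_\sigma\bigr].
\]
Let $M_\sigma'$ be the best collectable coordinate of $Y'$ up to $\sigma$. Given $(\cF_n,X_{-i})$, the
time $\sigma$ is a stopping rule for $Y'$, and $Y'$ has the posterior law at $n$. Costs are
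deterministic and $R(n)\ge G_i(n)$, so Lemma~\ref{lem:runs}(i) at $n$ gives
$\E_n[(M_\sigma'-R(n))^+-\kappa_\sigma]\le0$. On every path,
\[
(M_\sigma-R(n)-x)^+\le(M_\sigma'-R(n))^++\sum_{t\in\cK_i,\ t>n_i}(Y_t-Y_t'-x)^+.
\]
Together with Step~2, this proves \eqref{eq:gauss-claim}.

\emph{4. Summation.}
The event $\{b\le\tau,\ n^b=n\}$ lies in $\cF_n$, and $H-b$ stages remain after $b$ advances. The
middle bound in \eqref{eq:regret} and \eqref{eq:gauss-claim} give
\[
V^\star-V_{\piC}\le x+\E\sum_{b\le\tau}\sum_i\bigl(\bar Z_i(n_i^b)-R(n^b)-x\bigr)^+
\le x+\sum_{b=0}^H(H-b)\beta(x)\le x+H^2\beta(x).
\]
Take $x=2v\sqrt{\log H}$, for which $H^2\beta(x)\le v/\sqrt{2\pi}\le v/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:old}}
\label{app:old}

\begin{proof}
Given $\cF_n$, let $Z_1',\ldots,Z_N'$ be independent auxiliary variables, $Z_j'$ having the conditional
law of $Z_j(n)$. Let $\cV(n)$ be the expectation of $\max\{q(n),\max_jZ_j'\}$. Consider a run $\sigma$
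of arm $i$ from $n$ that ends at $n'$. Define $\cV^{\rm fr}$ in the same way as $\cV(n')$, but keep
the laws from $n$ for the arms $j\ne i$.

Replace those laws one at a time, conditioning on the remaining variables. This gives
\[
|\cV(n')-\cV^{\rm fr}|\le\sum_{j\ne i}\ \sup_{r\in[q(n'),\,y_{\max}]}|v_{j,n'}(r)-v_{j,n}(r)|.
\]
By the triangle inequality along the run, the right side has conditional expectation at most
$\bar\varepsilon\,\E_n[\sigma-n_i]$.

Now use the second inequality of \eqref{eq:run-chain} with the independent outside value
$r=\max\{q(n),\max_{j\ne i}Z_j'\}$. It gives $\E_n[\cV^{\rm fr}-\kappa_\sigma]\le\cV(n)$, which is
also immediate if $i$ is not live. For a round of $\piC$ we have $r\le g$. Every advance in the round
then has $G_t\ge\max\{r,M_t\}$, so equality holds.

Summing over the single advances of any policy and using $\cV\ge q$ gives
$V^\star\le\cV(0)+H\bar\varepsilon$. Summing over the rounds of $\piC$, which stops with $\cV=q$, gives
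$V_{\piC}\ge\cV(0)-H\bar\varepsilon$.
\end{proof}

\section{Proofs for Section~\ref{sec:limits}}
\label{app:limits}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Let $(U,Y)$ be an integrable pair with $c=\E(Y-q_0)^+>0$. Define $g(U)$ by
$\E[(Y-g(U))^+\mid U]=c$, and put $Z=\min\{g(U),Y\}$.

A \emph{decoy instance} has $m$ independent blocks. Block $j$ contains a \emph{prize} arm of cost $c$
with reading $Y_j$, and $k$ \emph{signal} arms of cost $2c/k$. One signal, the \emph{true} one, has
reading $U_j$, where $(U_j,Y_j)$ is a copy of $(U,Y)$. The other signals are independent copies of
$U$. There are $N=m(k+1)$ arms, and the instances differ only in the locations of the true signals.

\begin{lemma}[Decoys]\label{lem:decoy}
Let $Z_1,\ldots,Z_m$ be independent copies of $Z$. Every decoy instance has
\[
V^\star\ge\E\max\{q_0,Z_1,\ldots,Z_m\}-2cm/k.
\]
For every marginal rule $\pi$, some decoy instance has $V_\pi\le q_0+mk\,\E(U-q_0)^+$.
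\end{lemma}
\begin{proof}
For the first claim, open the true signals and then search the prizes optimally. They are
conditionally independent, so Theorem~\ref{thm:index}(iii) gives the stated value.

For the second, choose the true locations independently and uniformly. The increase in the incumbent
is at most the sum of the excesses over $q_0$ of all opened readings. Signals contribute at most
$mk\,\E(U-q_0)^+$ to its expectation. It therefore suffices to show, for each $j$, that
\begin{equation}
\E\bigl[\mathbf 1\{\text{prize $j$ is opened}\}\,((Y_j-q_0)^+-c)\bigr]
\le\frac{2c}{k}\,\E[\text{number of signals opened in block }j].
\label{eq:block}
\end{equation}
Generate block $j$ by drawing $k$ decoy values and overwriting the one at the true location with
$U_j$. Condition on these $k$ values, on the seed, and on all other blocks including their locations.
Until prize $j$ or its true signal is opened, every unopened arm of the block has its prior marginal
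law. Up to that time the rule follows a fixed course, which depends neither on the true location nor
on $(U_j,Y_j)$. Let $\ell\le k$ be the number of signals of the block that this course opens before it
opens the prize, stops, or runs out of signals.

With probability $1-\ell/k$ the true signal is not among these. The decision to open the prize is then
independent of $Y_j$, and its expected net gain is zero. With probability $\ell/k$ the true signal is
among them, and the expected net gain is at most $\E(Y-q_0)^+=c$. So the left side of \eqref{eq:block}
is at most $c\ell/k$. For $l\le\ell$, the $l$-th signal is opened with probability at least
$(k-l+1)/k$. These probabilities sum to at least $\ell/2$, so the right side is at least $c\ell/k$.
This proves the bound on average over locations, and hence for some choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Take $q_0=0$, let $U$ be uniform on $\{-2\varepsilon,0\}$, and let $Y=3\varepsilon+U$. Then
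$c=2\varepsilon$, and $Z=\pm\varepsilon$ with equal probability. Once the partner of an arm is
observed, its index is its reading minus its cost. Before that, by \eqref{eq:jensen}, its index is at
least its mean minus its cost. Decoys have no displacement, so $d(n)\le\varepsilon$ everywhere.
Lemma~\ref{lem:decoy} gives regret at least $\varepsilon(1-2^{-m})-4\varepsilon m/k$. Take $m$ and then
$k$ large.

(ii) Take $y_{\max}=0$, $q_0=-1$ and $a\in(0,1)$. Let $U=-1$ with probability $a$ and $U=-2$ otherwise.
Let $Y\in\{-1,0\}$ satisfy
\[
\Prob(Y=0\mid U=-2)=p_0=\frac a{1+a},\qquad \Prob(Y=0\mid U=-1)=p_1=\frac{\lambda a}{1+\lambda a}.
\]
The odds ratio of the pair is $\lambda$, so every decoy instance satisfies \eqref{eq:cross}. Here
$c=(1-a)p_0+ap_1\le p_1$, and $Z=-c/p_1$ with probability $ap_1>0$. Lemma~\ref{lem:decoy} gives
$V_\pi\le-1$, while $V^\star\ge-c/p_1-o(1)$ as $m\to\infty$ and $k/m\to\infty$. Also $V^\star<0$,
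because $q_0<0$ and costs are positive. Finally, $c/p_1\to1/\lambda$ as $a\to0$.

(iii) Let $\xi,\xi'$ be independent standard normals. Take $q_0=0$, $\mu=3\sqrt{\log m}$ and
\[
U=\xi-\mu,\qquad Y=\mu+\rho\xi+\sqrt{1-\rho^2}\,\xi'.
\]
Every decoy instance then has unit variances and $s=\rho$. Put $\delta=\E(\xi-\mu)^+\le m^{-9/2}$, so
that $\E U^+=\delta$ and $c=\mu+\delta$. By \eqref{eq:jensen}, $g(U)\ge\rho\xi-\delta$, and therefore
\[
Z\ge\rho\xi-\delta-\bigl(-\mu-\sqrt{1-\rho^2}\,\xi'\bigr)^+.
\]
The last positive part has expectation at most $\delta$. The standard asymptotics of Gaussian maxima
give
\[
\E\max_jZ_j\ge\rho\,\E\max_j\xi_j-(m+1)\delta=(1-o(1))\rho\sqrt{2\log m}.
\]
Choose $k=m\lceil\log m\rceil$. Then $2cm/k\to0$, $mk\delta\to0$ and $\log N=(2+o(1))\log m$, and
Lemma~\ref{lem:decoy} proves the first assertion.

For PBGI, use only the $m$ pairs, so that $N=2m$, and give each signal cost $\delta$. Every initial
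index equals $q_0=0$, so the policy stops at once. Opening all signals and then searching the prizes
optimally earns at least $\E\max_jZ_j-m\delta\ge(1-o(1))\rho\sqrt{2\log N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stepwise}}
\label{app:stepwise}

\begin{proof}[Proof of part (i)]
For $r\in[0,1]$ put
\[
u_{j,n}(r)=\E_n\max\{r,q(n),Z_j(n)\},\qquad \Psi_n(r)=\max_ju_{j,n}(r)\in[r,1].
\]
By Lemma~\ref{lem:runs}(i), $u_{j,n}(r)$ is the best value of a run of $j$ from $n$ with outside option
$\max\{r,q(n)\}$.

Suppose that $\piIX$ advances $i$ at $n$. For $j\ne i$, a run from $n$ is also a run from $n+e_i$, and
the incumbent does not fall. Hence $\E_nu_{j,n+e_i}(r)\ge u_{j,n}(r)$. For the advanced arm,
\[
\E_nu_{i,n+e_i}(r)=\E_n\max\{r,q(n),W_i(n)\}\ge u_{i,n}(r).
\]
So $\E_n\Psi_{n+e_i}(r)\ge\Psi_n(r)$ for every $r$.

Write $g=G_i(n)>q(n)\ge0$ and $c=\E_nC_{i,n_i+1}$. Then $g+c=\E_n\max\{g,W_i(n)\}\le1$. For
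$r\in[g,g+c]$, maximality of $g$ gives $\Psi_n(r)=r$, whereas $\E_n\Psi_{n+e_i}(r)\ge g+c$. The
integral $\int_0^1\Psi_n(r)\,dr$ thus rises by at least $c^2/2$ in conditional expectation. It always
lies in $[1/2,1]$, so the conditional mean costs $c_b$ of the successive advances satisfy
$\E\sum_{b<\tau}c_b^2\le1$. By the Cauchy--Schwarz inequality, $\E K=\E\sum_{b<\tau}c_b\le\sqrt H$.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{1. The instance.}
Put $m=\lceil\sqrt{2N}\rceil$ and $h=1/(4m)$. For $N\ge2$ we have $m\le\min\{N,2\sqrt N\}$. Let
$\xi_1,\ldots,\xi_N$ be independent uniform signs, and define a walk absorbed at $0$ and $1/2$ by
\[
p_0=\tfrac14,\qquad p_k=p_{k-1}+h\,\xi_k\,\mathbf 1\{0<p_{k-1}<\tfrac12\}.
\]
The first stage of arm $k$ is noncollectable, reveals $(1+\xi_k)/2$, and costs
$c_k=\frac h4(1+\frac k{2N})$. These costs are strictly increasing and lie in $(h/4,3h/8]$. The second
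stage of every arm costs $1/2$ and has the same collectable reading $1/2+p_N$.

The terminal reading is at least $1/2$, and $\E_np_N\le1/2$. An arm with one stage completed therefore
has $G=Z=\E_np_N\in[0,1/2]$. An untouched arm has $W\in[0,1/2]$, and so has index in $[-3h/8,1/2]$.
This holds at every position, so $d(n)\le1$.

\emph{2. The indices.}
Suppose that exactly the first stages of arms $1,\ldots,k-1$ have been observed, where $k\le N$, and
that $p=p_{k-1}\in(0,1/2)$. Those arms have index $p$. An untouched arm $l\ge k$ has
\[
W_l=\E[p_N\mid\xi_1,\ldots,\xi_{k-1},\xi_l]=p+\alpha_lh\xi_l,\qquad
\alpha_l=\Prob(0<p_{l-1}<\tfrac12\mid\xi_1,\ldots,\xi_{k-1}),
\]
because every other future increment has conditional mean zero. Since $\alpha_k=1$, arm $k$ has index
$g=p+h-2c_k>p>0$. For $l>k$ we have $\E_n(W_l-g)^+\le c_k<c_l$, so arm $l$ has a smaller index. Arm
$k$ is thus the unique maximizer, and its index exceeds the incumbent.

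\emph{3. The stepwise policy.}
By Step~2, $\piIX$ buys first stages in order until the walk is absorbed or all $N$ have been bought.
By Kolmogorov's maximal inequality, absorption has probability at most $N/m^2\le1/2$. Hence
\[
\E K\ge\frac12\cdot\frac{Nh}{4}=\frac N{32m}\ge\frac{\sqrt N}{64},
\]
while the final incumbent is at most $1$.

\emph{4. The committed policy.}
Every policy has utility at most $p_N$ on every path, so $V^\star\le\E p_N=1/4$. The policy $\piC$ starts
round $k$ on arm $k$, as long as all earlier signs were negative and the walk is not absorbed.
If $\xi_k=1$, the index of that arm becomes $p+h>g$, so the policy completes it. It then stops, because
its incumbent is at least $1/2$. If $\xi_k=-1$, the round ends. If the first $m$ signs are all negative,
then $p_N=0$, no index is positive, and the policy stops.

In every case its utility is $p_N$ minus the first-stage costs paid, and the expected number of rounds
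is at most $2$. Therefore $V^\star-V_{\piC}\le3h/4\le1/\sqrt N$.
\end{proof}

\end{document}
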